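# Depth Closes the Duality Gap of Schatten-Regularized ReLU Networks for One Output, but Not for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shao and Salakhutdinov found two ways to close the duality gap of a neural network. One is to add many branches. The other is to take a linear network of depth $H$ and penalize the Schatten-$H$ norm of every layer. We ask what the second device does for a ReLU network with a single branch.

With *one output*, depth replaces branches. For every dataset and every nonnegative convex loss, the relative duality gap is $O(H^{-1/2})$. Primal and dual converge to a Lipschitz-regularized convex program, and $H^{-1/2}$ is the exact worst-case rate at which the primal converges.

With *two outputs*, the gap can stay bounded away from zero at all large depths and all widths. With $k$ outputs and $n$ inputs at comparable mutual distances, the worst limiting ratio of primal to dual has order exactly $\sqrt{\min\{k,\log n\}}$. This comes from a nonlinear counterpart of the nuclear norm. On such inputs, the limiting penalty is equivalent to the metric entropy integral of the outputs, up to a factor $O(\sqrt{\log 2k})$.

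## 1 Introduction

The duality gap of a training problem measures how much is lost by passing to its convex relaxation. Zhang, Shao and Salakhutdinov [1] used it to compare architectures. For networks with $I$ branches and a variant of the hinge loss, they bounded the normalized gap by $2/I$. For linear networks of depth $H$, they proved strong duality under a penalty on the $H$-th powers of the layers' Schatten-$H$ norms.

This penalty is unusual because the norm changes with the depth. It was chosen so that a linear network pays exactly the nuclear norm of its output. The results of [1] therefore leave a natural case untouched:

*Does the Schatten-$H$ penalty also remove the duality gap of a nonlinear network, without branches?*

For ReLU networks of large depth, the answer depends on the number of outputs.

**Our Contributions.** First, for one output we bound the relative gap by $O(H^{-1/2})$ and identify the limiting convex program (Theorem 1). On no dataset with three or more points does the primal approach this limit faster for all losses. We also give an explicit bound for adversarial data, under which depth $O(n\log(d+3))$ suffices for any fixed accuracy and regularization strength.

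Second, we determine what the penalty measures when there are several outputs (Theorem 2). Our lower bound holds at every depth and width.

Third, we show that two outputs already produce a persistent gap, and we find the order of the worst gap for $k$ outputs on well-spread inputs (Theorem 3).

**Notation.** The inputs $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, are distinct and form the columns of $X$. Their smallest and largest mutual distances are $\delta$ and $\Delta$. For $Z=[z_1,\dots,z_n]\in\mathbb R^{k\times n}$, put
$$\operatorname{Lip}(Z)=\max_{a\ne b}\frac{\|z_a-z_b\|}{\|x_a-x_b\|}.$$
Vector norms are Euclidean. A matrix $W$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, operator norm $\|W\|=\sigma_1$, and Schatten norm $\|W\|_{\mathcal S_H}=(\sum_i\sigma_i^H)^{1/H}$. We write $[t]_+=\max\{t,0\}$ and $\log_+t=[\log t]_+$. The letters $c,C$ denote positive absolute constants, while $c_X,C_X$ may depend on $X$.

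## 2 Duality Gap of Single-Output Networks

**Network Setup.** A network of depth $H\ge2$ computes
$$h_0=x,\qquad h_l=[W_lh_{l-1}+b_l]_+\quad(1\le l<H),\qquad f(x)=W_Hh_{H-1}+b_H\in\mathbb R^k.$$
The hidden widths are finite but unrestricted, and the biases are not penalized. Let $\mathcal L(Z)=\frac1n\sum_a\ell_a(z_a)$, where each $\ell_a:\mathbb R^k\to[0,\infty)$ is convex. For $\gamma>0$, the primal problem is
$$P_H=\inf_f\ \mathcal L(f(X))+\gamma\,\Omega(f),\qquad \Omega(f)=\frac1H\sum_{l=1}^H\|W_l\|_{\mathcal S_H}^H.\tag{1}$$

In [1], the first term of the penalty has $W_1X$ in place of $W_1$. That version is problem (1) for the whitened inputs $X^\dagger x_a$, so it is covered by our results.

Define the cost of an output matrix with one branch, and with any number of branches:
$$R_H(Z)=\inf\{\Omega(f):f(X)=Z\},\qquad \overline R_H(Z)=\inf\Big\{\sum_{i=1}^IR_H(Z_i):I\ge1,\ \sum_iZ_i=Z\Big\}.$$
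Dualizing the constraint $Z=f(X)$ gives the dual value (see Appendix D)
$$D_H=\sup\{-\mathcal L^*(-\Lambda):\langle\Lambda,\cdot\rangle\le\gamma R_H\}=\inf_Z\ \mathcal L(Z)+\gamma\overline R_H(Z).\tag{2}$$
Thus $P_H-D_H$ is exactly what is gained by allowing branches. We compare both values with the convex program
$$Q=\inf_Z\ \mathcal L(Z)+\gamma\operatorname{Lip}(Z).$$

**Theorem 1.** *Let $k=1$.*

*(i) For every $X$ there is $C_X$ such that, for all losses, all $\gamma>0$ and all $H\ge2$,*
$$Q\le D_H\le P_H\le\Big(1+\frac{C_X}{\sqrt H}\Big)Q.$$

*(ii) For every $X$ with $n\ge3$, there are a loss and a $\gamma>0$ such that $P_H\ge(1+c_X/\sqrt H)\,Q>0$ for all $H\ge2$.*

*(iii) If $\Delta\le1$ and every $\ell_a$ is $1$-Lipschitz, then*
$$P_H\le\Big(1+\frac{10}{\gamma}\Big(\frac{n\log(d+3)}{H}\Big)^{1/4}\Big)Q,$$
*and width $n+d+3$ suffices for this bound.*

The constant in (i) depends on the geometry of the inputs. The bound in (iii) allows them to be arbitrarily close or degenerate. Part (ii) concerns the distance to $Q$; we do not know whether $P_H-D_H$ itself can have order $H^{-1/2}$.

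Part (i) also gives an $O(H^{-1/2})$ bound for the one-dimensional Lagrangian gap considered in [1, Theorem 1], where the penalty is imposed as a constraint (see Appendix D).

**Implications for Architecture Designs.** In binary classification and scalar regression, one sufficiently deep branch does almost as well under (1) as any number of branches. The proof of (iii) is explicit: it turns a solution of the convex program $Q$ into near-optimal weights.

**Related Works.** Wang, Ergen and Pilanci [2] exhibited duality gaps for standard deep networks with weight decay, and removed them by using parallel networks with a modified penalty. Ongie and Parhi [3] studied the quasi-Banach spaces that weight decay induces for deep ReLU networks. The program $Q$ goes back to von Luxburg and Bousquet [4].

The closest results concern networks whose layers have operator norm at most one. Such ReLU networks cannot represent $|x|$ exactly [5, 6]. Nevertheless, Goujon [7] and Murari, Furuya and Schönlieb [8] recently proved that they are dense in the $1$-Lipschitz maps. Size bounds appear in [8], and depth bounds for the absolute value and the Euclidean norm appear in [9].

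The qualitative limit $P_H\to Q$ can be deduced from these density theorems and Lemma 4 below. The rates in Theorem 1 require more. Part (i) needs exact interpolation of every dataset with excess norm $O(1/L)$ at depth $L$. Part (ii) depends on singular values that the operator norm does not see.

## 3 Duality Gap of Multi-Output Networks

Let $N(Z,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centered at columns of $Z$, that cover all its columns. Put
$$\mathcal E(Z)=\int_0^\infty\log N(Z,\varepsilon)\,d\varepsilon,\qquad R_\infty(Z)=\limsup_{H\to\infty}R_H(Z).$$

**Theorem 2.** *For all $X$, all $Z\in\mathbb R^{k\times n}$ and all $H\ge2$,*
$$R_H(Z)\ge\frac c\Delta\,\mathcal E(Z),\qquad R_\infty(Z)\le\frac{C\sqrt{\log 2k}}{\delta}\,\mathcal E(Z).$$

This extends the nuclear norm formula of [1] in the following sense. The image of the unit ball under a linear map $W$ has metric entropy at least $\sum_i\log_+(\sigma_i/\varepsilon)$, by comparing volumes. The integral of this expression over $\varepsilon$ is exactly the nuclear norm of $W$. A ReLU network also pays for the entropy of its image, but that image need not be an ellipsoid, and the resulting cost is not convex.

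**Theorem 3.** *Let $\bar k=\min\{k,\lfloor\log_2n\rfloor\}$.*

*(i) For every $X$, every loss and every $\gamma>0$,*
$$\limsup_{H\to\infty}P_H\le\min\Big\{d,\ k,\ C\frac\Delta\delta\sqrt{\bar k}\Big\}\cdot\inf_HD_H.$$

*(ii) For every $X$ there are labels $y_a$ and a $\gamma>0$ such that, with $\ell_a(z)=\|z-y_a\|^2$,*
$$\inf_HP_H\ge c\,\frac\delta\Delta\sqrt{\bar k}\cdot\limsup_{H\to\infty}D_H>0.$$

*(iii) There is a squared-loss instance with $d=k=2$, $n=7$ and $XX^T$ a multiple of the identity, for which $\liminf_{H\to\infty}(P_H-D_H)>0$.*

When $\Delta/\delta$ is bounded, (i) and (ii) match. In particular, take the penalty exactly as written in [1], with linearly independent inputs. The whitened inputs are then orthonormal, so the worst ratio is $\Theta(\sqrt{\bar k})$ with no further assumption. For inputs spread over many scales, we have not closed the range between $\sqrt k$ and $k$.

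**Related Works.** Jacot [10] showed that weight decay induces a notion of nonlinear rank at large depth. Theorem 2 describes the analogous nonlinear nuclear norm. Golowich, Rakhlin and Shamir [11] observed that a deep network with a bounded product of Schatten norms and non-negligible output has a layer close to rank one. Their argument needs the depth to be large compared with the Schatten exponent. Here the two are equal, and we must add up small contributions from all layers. We are not aware of earlier duality gap estimates for (1) with a nonlinear activation.

## 4 Our Techniques and Proof Sketches

**(a) Folding Distance Matrices.** We describe a hidden layer by the squared distances between the $n$ data points. If these points are affinely independent, one ReLU layer can shorten any distances we choose, with a second-order side effect. Pairs on which the target has maximal slope must keep their distance. For scalar targets, an affinely independent configuration compatible with them exists after redundant points are deleted. Passing through it in $L$ layers wastes $O(1/L)$. The ranks of these layers cost $O(L/H)$, so we take $L\approx\sqrt H$.

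**(b) The Cost of Turning.** Two pairs of maximal slope must become parallel by the last layer. Turning them by an angle $\beta$ in one layer loses about $\beta^2$. Keeping them apart loses about $1/H$ per layer, because it uses a second singular value. The total loss is therefore at least of order $H^{-1/2}$.

**(c) Sweeping Half-Spaces.** A contraction of a finite set can be performed continuously in a higher dimension, by the leapfrog motion used in work on the Kneser–Poulsen conjecture [12]. We push the points along this motion with $n$ rotating half-spaces. This is a discrete form of Moreau's sweeping process [13]. Its error does not depend on the separation of the inputs.

**(d) Entropy Production.** The order-two Rényi entropy of a Gaussian-smoothed point set does not increase under contractions [14]. A linear map increases it by at most $\sum_i\log_+\sigma_i$, as in Ruelle's inequality [15]. Integrating this estimate over scales produces exactly the penalty $\Omega$.

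**(e) Chaining Through a Diagonal Matrix.** We encode each output by its nearest centers in finer and finer nets, and send the codes through a long linear stretch of the network. The stretch costs a nuclear norm, by the balanced factorization of [1]. To bound the gap, we compare the resulting cost with the Gaussian width, which is convex.

## 5 Examples

### 5.1 Common Label Sets

Take orthonormal inputs, and suppose that every possible label occurs.

- One-hot labels for $k\ge2$ classes cost $R_\infty\asymp\log k$.
- Labels ranging over $\{0,1\}^k$ cost $R_\infty\asymp k^{3/2}$. With one branch per coordinate, their limiting cost is only $O(k)$.

These estimates follow from Theorem 2, inequality (9), and the proof of Theorem 3(ii).

### 5.2 A Planar Instance

Let $x_1,x_2,x_3$ form an equilateral triangle of side $1$ centered at the origin. Add
$$x_4=(3,0),\quad x_5=(4,0),\quad x_6=(0,3),\quad x_7=(0,4).$$
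The labels are $y_j=x_j/\sqrt3$ for $j\le3$, $y_5=(1,0)$, and zero otherwise.

These labels are the average of three maps that factor through a line, each of limiting cost at most $1$. A single network has to carry a nondegenerate triangle through all its layers, or else use a larger product of operator norms. Either way it pays more. This is the instance of Theorem 3(iii).

## 6 Conclusions

The Schatten-$H$ penalty closes the duality gap of single-output ReLU networks as the depth grows. For two or more outputs, branches retain an advantage that neither depth nor width removes. On well-spread inputs, the largest such advantage has order $\sqrt{\min\{k,\log n\}}$. The exact order of $P_H-D_H$ for one output remains open, as does the need for the factor $\Delta/\delta$ in Theorem 3(i).

## A Proofs of Theorem 1: Single-Output Networks

We use two operations throughout. By positive homogeneity, layers can be rescaled by positive factors with product one, with the biases adjusted accordingly. Also, on finite data any coordinate can pass through a ReLU unchanged: add a large bias and subtract it in the next layer.

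For $L\ge2$, let $\Gamma_L(Z)$ be the infimum of $\prod_l\|W_l\|$ over depth-$L$ networks with $f(X)=Z$.

**Lemma 4.**

*(a) $R_H(Z)$ is the infimum of $\prod_l\|W_l\|_{\mathcal S_H}$ over depth-$H$ networks with $f(X)=Z$. Hence $R_H$ is absolutely homogeneous and $R_H\ge\overline R_H\ge\operatorname{Lip}$.*

*(b) $\Gamma_L$ is a finite seminorm, vanishes on constant outputs, and is nonincreasing in $L$.*

*(c) If $k=1$ and $2\le L\le H$, then $R_H\le n^{L/H}\,\Gamma_L$.*

*Proof.* (a) Apply the AM–GM inequality and rescale the layers to equal norms. If a weight matrix vanishes, the output is constant and costs nothing. The product of the norms bounds the Lipschitz constant of $f$, and $\operatorname{Lip}$ is subadditive.

(b) Choose a unit vector $w$ for which the numbers $t_a=\langle w,x_a\rangle$ are distinct. The vectors
$$\psi_a=n^{-1/2}\big([t_a-t_b]_+\big)_{b=1}^n\tag{3}$$
are affinely independent, since sorting the $t_a$ makes their matrix triangular. Thus $\Gamma_2$ is finite. Identity layers give monotonicity in $L$.

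For subadditivity, write two networks as $sf$ and $tg$, where all layers of $f$ and $g$ have norm one. Stack their first layers with factors $\sqrt s,\sqrt t$, put their middle layers in diagonal blocks, and concatenate their last layers with the same factors. The result computes $sf+tg$ with norm product at most $s+t$. Homogeneity and vanishing on constants are immediate.

(c) Compose each $W_l$ with the orthogonal projection onto the span of the differences of its $n$ inputs, and adjust the bias. Now $W_l$ has rank at most $n$, so $\|W_l\|_{\mathcal S_H}\le n^{1/H}\|W_l\|$. Append $H-L$ scalar identity layers. ∎

By (a) and (2), $Q\le D_H\le P_H$ for every $k$.

**Technique (a): Folding Distance Matrices.** For a tuple $h=(h_a)_{a=1}^n$ of Euclidean points, let $\mathsf M(h)_{ab}=\|h_a-h_b\|^2$. These matrices form a convex cone $\mathcal C$, since concatenating coordinates adds them. Tuples with equal distance matrices are congruent. Consequently,
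$$\mathsf M(h)-\mathsf M(h')\in\mathcal C\quad\Longrightarrow\quad h'_a=Wh_a+b\ \text{ for some }b\text{ and some }\|W\|\le1.\tag{4}$$

Let $J$ have zero diagonal and all other entries one. Let $\mathbf 1_a$ be the scalar tuple indicating the index $a$, and put $U_a=\mathsf M(\mathbf 1_a)$. Then $\sum_aU_a=2J$.

**Lemma 5.** *Let $\mu>0$ and $K-\mu J\in\mathcal C$. Let $E$ be symmetric, with zero diagonal and entries in $[0,\eta]$, and let $4\mu\nu\ge n^2\eta^2$. If $\mathsf M(h)-(K+E+\nu J)\in\mathcal C$, then $\mathsf M([Wh+b]_+)=K$ for some $b$ and some $\|W\|\le1$.*

*Proof.* Put $s=\sqrt{\mu/(2(n-1))}$. For each ordered pair $a\ne b$, define the scalar tuple
$$g^{ab}=s\mathbf 1_a-\frac{E_{ab}}{4s}\mathbf 1_b.$$
Its distance matrix is $s^2U_a+(E_{ab}/4s)^2U_b$, plus $E_{ab}/2$ in the entries $(a,b)$ and $(b,a)$. Summing gives
$$\sum_{a\ne b}\mathsf M(g^{ab})=\mu J+E+\sum_b\tau_bU_b,\qquad 0\le\tau_b\le\frac{(n-1)^2\eta^2}{8\mu}\le\frac\nu2.$$
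In particular, $\nu J-\sum_b\tau_bU_b\in\mathcal C$.

Choose a tuple $p$ with nonnegative coordinates and $\mathsf M(p)=K-\mu J$. By (4), an affine contraction sends $h$ to the concatenation of $p$ and all the $g^{ab}$. The ReLU fixes $p$ and turns $g^{ab}$ into $s\mathbf 1_a$. The resulting distance matrix is $K-\mu J+(n-1)s^2\sum_aU_a=K$. ∎

**Lemma 6.** *If $k=1$ and $m\ge2$, then $\Gamma_{2m+1}\le(1+C_X/m)\operatorname{Lip}$.*

*Proof.* Fix $z$ with $\operatorname{Lip}(z)\le1$. Until Step 4, implied constants may depend on $X$ and $z$.

Call $(a,b)$ *tight* if $z_b-z_a=\|x_b-x_a\|>0$. Its *lower end* is $a$ and its *upper end* is $b$. Assume first that no index is both a lower end and an upper end.

*Step 1: an intermediate configuration.* Put $z'_b=z_b-\delta$ for upper ends and $z'_b=z_b$ for all other indices. Let $B$ have zero diagonal and
$$B_{ab}=(|z'_a-z'_b|+\delta)^2\qquad(a\ne b).$$
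The matrix $(|z'_a-z'_b|)$ lies in $\mathcal C$, because its entries are squared $L^2$ distances between indicators of intervals. Expanding the square shows that $B-\delta^2J\in\mathcal C$.

On tight pairs, $B$, $\mathsf M(x)$ and $\mathsf M(z)$ agree. On all other pairs of distinct indices, $\mathsf M(z)<\mathsf M(x)$. So for small $\theta>0$, the matrix
$$K_*=\theta B+\tfrac{1-\theta}2\big(\mathsf M(x)+\mathsf M(z)\big)$$
satisfies $\mathsf M(z)\le K_*\le\mathsf M(x)$ entrywise. Moreover, $K_*-\mu_*J\in\mathcal C$ with $\mu_*=\theta\delta^2$.

*Step 2: a path of layers.* For $0\le l\le2m-1$, set $i=\min\{l,2m-l\}$ and
$$K_l=\frac{i^2}{m^2}K_*+\Big(1-\frac{i^2}{m^2}\Big)\cdot\begin{cases}\mathsf M(x),&l\le m,\\ \mathsf M(z),&l>m.\end{cases}$$
For $l\ge1$, the entries of $K_{l-1}-K_l$ lie in $[0,3i\Delta^2/m^2]$, and $K_l-\mu_*(i/m)^2J\in\mathcal C$. Put
$$\nu=\frac{9n^2\Delta^4}{4\mu_*m^2},\qquad K'_l=K_l+(2m-1-l)\nu J.$$
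By Lemma 5, one layer of norm at most one takes any tuple with $\mathsf M(h)-K'_{l-1}\in\mathcal C$ to a tuple with distance matrix $K'_l$.

To start the path, use the tuple $\psi$ from (3). An affine map sends it to a regular simplex, so $\mathsf M(\psi)-\mu_0J\in\mathcal C$ for some $\mu_0>0$. Put $\varepsilon=2m\nu/\mu_0=O(1/m)$. A first layer of norm at most $\sqrt{1+\varepsilon}$ computes a translate $h$ of $(x_a,\sqrt\varepsilon\,\psi_a)_a$, and $\mathsf M(h)-K'_0\in\mathcal C$.

At the end of the path, $K'_{2m-1}-(1-m^{-2})\mathsf M(z)\in\mathcal C$. By (4), an output layer of norm at most $(1-m^{-2})^{-1/2}$ returns $z$. This network has depth $2m+1$ and norm product $1+O(1/m)$.

*Step 3: general $z$.* Delete every index that is both a lower end and an upper end, and apply Steps 1–2 to the rest. This gives a network $f$ with norm product at most $1+\varepsilon'$, where $\varepsilon'=O(1/m)$.

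For a deleted index $j$, choose tight pairs $(a,j)$ and $(j,b)$ with $z_a$ minimal and $z_b$ maximal. Tightness is transitive by the triangle inequality, so $a$ and $b$ were not deleted. Therefore
$$z_b-(1+\varepsilon')\|x_b-x_j\|\le f(x_j)\le z_a+(1+\varepsilon')\|x_j-x_a\|,$$
which gives $|f(x_j)-z_j|\le\varepsilon'\Delta$. By Lemma 4(b),
$$\Gamma_{2m+1}(z)\le1+\varepsilon'+\Gamma_2(z-f(X))=1+O(1/m).$$

*Step 4: uniformity.* The set $\{z:z_1=0,\ \operatorname{Lip}(z)\le1\}$ is a polytope. Apply Step 3 to its finitely many vertices and use the convexity of $\Gamma_{2m+1}$. ∎

*Proof of Theorem 1(i).* For $H\ge9$, take $m=\lfloor\sqrt H\rfloor$. Lemmas 4(c) and 6 give
$$R_H\le n^{(2m+1)/H}(1+C_X/m)\operatorname{Lip}\le(1+C'_X/\sqrt H)\operatorname{Lip}.$$
For $H<9$, use $R_H\le n\Gamma_2$ and enlarge the constant. Since $\mathcal L\ge0$, the bound on $P_H$ follows. ∎

**Technique (b): The Cost of Turning.** We need one observation. Suppose $\|W\|\le1$, and $\sum_iv_iv_i^T\succeq\lambda\Pi$, where $\lambda\ge0$ and $\Pi$ is the orthogonal projection onto a plane. That plane contains a unit vector orthogonal to a top right singular vector of $W$. Hence
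$$\sum_i\big(\|v_i\|^2-\|Wv_i\|^2\big)\ge\lambda\big(1-\sigma_2(W)^2\big).\tag{5}$$

**Lemma 7.** *Suppose $x_2-x_1$ and $x_3-x_1$ have different unit directions $p_0,q_0$. Put*
$$\kappa=\frac{1-[\langle p_0,q_0\rangle]_+}4,\qquad\varepsilon=\frac{\kappa^2}{36\sqrt H}.$$
*Every single-output network of depth $H$ satisfies*
$$\min_{b\in\{2,3\}}\frac{f(x_b)-f(x_1)}{\|x_b-x_1\|}\le(1-\varepsilon)\prod_l\|W_l\|_{\mathcal S_H}.$$

*Proof.* We may assume that $\|W_l\|_{\mathcal S_H}=1$ for all $l$. Let $p_l,q_l$ be the two difference quotients after layer $l$. Suppose, for a contradiction, that $p_H,q_H>1-\varepsilon$.

The norms of $p_l$ and $q_l$ are nonincreasing, so they lie in $[1-\varepsilon,1]$. Let $\omega_l$ be the decrease of $\|p\|^2+\|q\|^2$ in layer $l$, and let $c_l=\langle p_l,q_l\rangle$. Then $\sum_l\omega_l\le4\varepsilon$.

Since $I-W_l^TW_l\succeq0$, the linear map changes the inner product by at most $\omega_l/2$. The ReLU multiplies each coordinate of a difference quotient by some $t\in[0,1]$, and $(1-t)^2\le1-t^2$. It therefore changes the inner product by at most $\sqrt{2\omega_l}$. Together,
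$$|c_l-c_{l-1}|\le3\sqrt{\omega_l}\le\kappa.$$

Next, $\sigma_2(W_l)^2\le2^{-2/H}\le1-1/H$. If $0\le c_{l-1}\le1-2\kappa$, the Gram matrix of $p_{l-1},q_{l-1}$ has smallest eigenvalue at least $(1-\varepsilon)^2-c_{l-1}\ge\kappa$. In that case (5) gives $\omega_l\ge\kappa/H$.

We have $c_0\le1-4\kappa$ and $c_H\ge1-\kappa$. Let $l_0$ be the last index with $c_{l_0}\le1-4\kappa$. Let $l_1$ be the first later index with $c_{l_1}\ge1-2\kappa$. Then
$$\kappa\le c_{l_1}-c_{l_0+1}\le3\sum_{l=l_0+2}^{l_1}\sqrt{\omega_l}\le3\sqrt{H/\kappa}\cdot4\varepsilon=\kappa^{3/2}/3.$$
This is impossible, since $0<\kappa\le1/4$. ∎

*Proof of Theorem 1(ii).* Any three distinct inputs can be numbered so that Lemma 7 applies; if they are collinear, let $x_1$ be the middle one. Put
$$y_a=\|x_a-x_1\|,\qquad \ell_a(t)=|t-y_a|,\qquad \gamma=\delta/(2n).$$
Then $0<Q\le\gamma$. By Lemma 7, a network with $\prod_l\|W_l\|_{\mathcal S_H}=r$ has objective at least
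$$\frac\delta n\,[1-(1-\varepsilon)r]_++\gamma r\ge\frac\gamma{1-\varepsilon}\ge(1+\varepsilon)Q.\qquad∎$$

**Technique (c): Sweeping Half-Spaces.** The next lemma holds for every $k$. It is a quantitative finite-set version of the density theorems in [7, 8].

**Lemma 8.** *Let $\Delta\le1$, $\operatorname{Lip}(Z)\le1$ and $L\ge1$. There is a network with $L$ hidden layers of width $n+d+k+2$, whose weight matrices have norm at most one and rank at most $d+k+2$, such that*
$$\max_a\|f(x_a)-z_a\|\le8(n/L)^{1/3}.$$

*Proof.* Translate so that $x_1=0$ and $z_1=0$. Then $\|z_a\|\le\|x_a\|\le1$. Put $\rho=(L/n)^{1/6}$. If $\rho<2$, the zero network suffices.

Otherwise let $\beta=\sqrt{1-4/\rho^2}$ and define
$$\hat x_a=(x_a,\rho),\qquad\hat z_a=(\beta z_a,\zeta_a),\qquad\zeta_a=\sqrt{\rho^2+\|x_a\|^2-\beta^2\|z_a\|^2}\ge\rho.$$
Both vectors have the same norm $r_a\le\rho\sqrt{5/4}$. Also $|\zeta_a-\zeta_b|\le2\|x_a-x_b\|/\rho$, so $\|\hat z_a-\hat z_b\|\le\|\hat x_a-\hat x_b\|$. Hence $\langle\hat z_a,\hat z_b\rangle\ge\langle\hat x_a,\hat x_b\rangle$.

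For $\theta\in[0,\pi/2]$, consider the unit vectors
$$u_a(\theta)=r_a^{-1}(\cos\theta\,\hat x_a,\ \sin\theta\,\hat z_a),\qquad v_a(\theta)=u_a'(\theta).$$
The last inequality shows that $\langle u_a(\theta),v_b(\theta)\rangle\ge0$ for all $a,b$. Put $\alpha=\pi/(2L)$ and
$$T_l(p)=p+\frac1n\sum_b[-\langle v_b(l\alpha),p\rangle]_+\,v_b(l\alpha).$$
This is an average of projections onto half-spaces whose boundaries contain the origin.

Fix $a$. Let $p_0=u_a(0)$ and $p_l=T_l(p_{l-1})$, and put
$$c_l=\langle p_l,u_a(l\alpha)\rangle,\qquad s_l=[-\langle v_a(l\alpha),p_{l-1}\rangle]_+.$$
Convexity of the squared norm gives $\|p_l\|^2\le\|p_{l-1}\|^2-s_l^2/n$. The sign condition gives $\langle p_{l-1},u_a(l\alpha)\rangle\le c_l$. Since
$$u_a((l-1)\alpha)=\cos\alpha\,u_a(l\alpha)-\sin\alpha\,v_a(l\alpha),$$
we obtain $[c_{l-1}]_+\le[c_l]_++\alpha s_l$. Summing and applying Cauchy–Schwarz,
$$1-[c_L]_+\le\alpha\sqrt{nL(1-\|p_L\|^2)}.$$
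The right side is at most $\pi/16$, so $c_L>0$. As $1-\|p_L\|^2\le2(1-c_L)$, it follows that $1-c_L\le2\alpha^2nL$. Therefore
$$\|p_L-u_a(\pi/2)\|\le\sqrt{2(1-c_L)}\le\pi\rho^{-3}.$$

Let $f$ apply $T_L\circ\dots\circ T_1$ to $(x,\rho,0)$ and return the $k$ coordinates that hold $\beta z_a$. The maps $T_l$ are positively homogeneous, so the error is at most $r_a\pi\rho^{-3}+1-\beta\le8\rho^{-2}$.

It remains to realize $f$ as a network. Let $V$ have rows $v_b(l\alpha)^T/\sqrt n$. Then $\|V\|\le1$ and
$$T_l(p)=(I-V^TV)p+V^T[Vp]_+.$$
So $T_l$ applies the isometry $A_l=[(I-V^TV)^{1/2};V]$, then a ReLU on the last $n$ coordinates, and then $A_l^T$. The inner weight matrices are $A_lA_{l-1}^T$. The first and last are submatrices of $A_1$ and $A_L^T$. ∎

*Proof of Theorem 1(iii).* Put $\eta=(n\log(d+3)/H)^{1/4}$. We claim that every $z$ can be approximated within $10\eta\operatorname{Lip}(z)$ in each coordinate, at cost at most $\operatorname{Lip}(z)$.

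We may assume $z_1=0$ and $\operatorname{Lip}(z)=1$. If $\eta\ge1/10$, use the zero network. Otherwise apply Lemma 8 with $L=\lceil n/\eta^3\rceil$. The error is at most $8\eta$, and $L\log(d+3)/H\le2\eta$, so $L<H$. Pad with scalar identity layers. The product of Schatten norms is at most $(d+3)^{L/H}\le e^{2\eta}$. Multiplying the output by $e^{-2\eta}$ proves the claim.

Thus $P_H\le\mathcal L(z)+(\gamma+10\eta)\operatorname{Lip}(z)$ for every $z$, which implies (iii). ∎

## B Proofs of Theorem 2: The Entropy Integral

Put $n_0=1$ and $n_j=2^{2^j}$ for $j\ge1$. Let $e_j$ be the least $\varepsilon\ge0$ with $N(Z,\varepsilon)\le n_j$. For $e_{j+1}\le\varepsilon<e_j$, we have $2^j\le\log_2N(Z,\varepsilon)\le2^{j+1}$. Summation by parts gives
$$c\,\mathcal E(Z)\le\sum_{j\ge0}2^je_j\le C\,\mathcal E(Z).\tag{6}$$

**Technique (d): Entropy Production.** For a tuple $h$ of $m$ points, define
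$$\mathcal I(h)=-\log\Big(\frac1{m^2}\sum_{a,b}e^{-\|h_a-h_b\|^2/2}\Big).$$
Applying a $1$-Lipschitz map to $h$ cannot increase $\mathcal I$.

**Lemma 9.** *For every matrix $W$, $\ \mathcal I(Wh)\le\mathcal I(h)+\sum_i\log_+\sigma_i(W)$.*

*Proof.* Obtain $B$ from $W^TW$ by replacing all eigenvalues below $1$ with $1$. Since $B\succeq W^TW$, we have $\mathcal I(Wh)\le\mathcal I(B^{1/2}h)$. The Gaussian characteristic function gives
$$e^{-\mathcal I(B^{1/2}h)}=\mathbb E_{g\sim\mathcal N(0,B)}\Big|\frac1m\sum_ae^{\mathrm i\langle g,h_a\rangle}\Big|^2.$$
Since $B\succeq I$, the density of $\mathcal N(0,B)$ is everywhere at least $(\det B)^{-1/2}$ times the standard Gaussian density. So the expectation is at least $(\det B)^{-1/2}e^{-\mathcal I(h)}$. Finally, $\frac12\log\det B=\sum_i\log_+\sigma_i(W)$. ∎

**Lemma 10.** *Let $f$ be a network with nonzero weight matrices. There is a nonincreasing function $T:(0,\infty)\to(0,\infty)$ with $\int_0^\infty T(r)\,dr\le\Omega(f)$, such that for every input tuple $x$ and all $\alpha,r>0$,*
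$$\mathcal I(\alpha f(x))\le\mathcal I(\alpha T(r)x)+r.\tag{7}$$

*Proof.* The function
$$\phi_l(\tau)=\sum_i\log_+\big(\sigma_i(W_l)^H/\tau\big)$$
decreases continuously and strictly from $\infty$ to $0$ on $(0,\|W_l\|^H]$. Let $\tau_l(r)$ be its inverse. Computing the area under the graph in two ways,
$$\int_0^\infty\tau_l(r)\,dr=\int_0^\infty\phi_l(\tau)\,d\tau=\|W_l\|_{\mathcal S_H}^H.$$
Put $t_l=\tau_l(r)^{1/H}$ and $T(r)=\prod_lt_l$. By AM–GM, $T(r)\le\frac1H\sum_l\tau_l(r)$, which proves the integral bound.

Biases and activations do not increase $\mathcal I$. Lemma 9, applied to $W_l/t_l$, therefore gives for every $\alpha>0$
$$\mathcal I(\alpha h_l)\le\mathcal I(\alpha t_lh_{l-1})+r/H,$$
where $h_l$ is the tuple after layer $l$ and $h_H=f(x)$. Iterating over the $H$ layers proves (7). ∎

*Proof of the lower bound in Theorem 2.* Let $f(X)=Z$. We may assume that $Z$ is not constant. Since $f$ is $\Omega(f)$-Lipschitz, $e_0\le\Delta\,\Omega(f)$.

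Fix $j\ge1$ with $e_j>0$. A greedy choice gives $n_j$ columns of $Z$ at mutual distances at least $e_j$. Apply (7) to the corresponding inputs, with
$$\alpha^2=\frac{2\log n_j}{e_j^2},\qquad r=r_j=\frac{\log n_j}4.$$
The left side is at least $\log(n_j/2)\ge\frac12\log n_j$. The right side is at most $\frac12\alpha^2T(r_j)^2\Delta^2+r_j$. Hence $e_j\le2\Delta\,T(r_j)$.

The intervals $(r_j/2,r_j]$ are disjoint and $T$ is nonincreasing, so $\sum_{j\ge1}r_jT(r_j)\le2\Omega(f)$. Altogether,
$$\sum_{j\ge0}2^je_j\le\Big(1+\frac{16}{\log2}\Big)\Delta\,\Omega(f)\le25\,\Delta\,\Omega(f).\tag{8}$$
Take the infimum over $f$ and use (6). ∎

**Technique (e): Chaining Through a Diagonal Matrix.**

**Lemma 11.** *Suppose a tuple $h$ and a diagonal matrix $\Sigma\succeq0$ satisfy, for all $a,b$,*
$$\|h_a-h_b\|\le\|x_a-x_b\|,\qquad\|z_a-z_b\|\le\|\Sigma(h_a-h_b)\|.$$
*Then $R_\infty(Z)\le\operatorname{tr}\Sigma$.*

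*Proof.* On any finite set of inputs, $\Gamma_L\to\operatorname{Lip}$ pointwise as $L\to\infty$. Indeed, after rescaling, Lemma 8 leaves an error that tends to zero. By Lemma 4(b), correcting it costs at most $\Gamma_2$ of that error.

Fix $\varepsilon>0$. There are thus networks realizing $x_a\mapsto h_a$ and $\Sigma h_a\mapsto z_a$ exactly, each with operator norm product at most $1+\varepsilon$. Let their total depth be $L$. Join them by $H-L$ layers with weight $\Sigma^{1/(H-L)}$, through which the data pass linearly. These layers contribute
$$\|\Sigma^{1/(H-L)}\|_{\mathcal S_H}^{H-L}=\|\Sigma\|_{\mathcal S_{H/(H-L)}}\le\operatorname{tr}\Sigma.$$
The other $L$ matrices are fixed, so their Schatten-$H$ norms tend to their operator norms. By Lemma 4(a), $R_\infty(Z)\le(1+\varepsilon)^2\operatorname{tr}\Sigma$. ∎

*Proof of the upper bound in Theorem 2.* Assume $Z$ is not constant, and put $j_0=\lceil\log_2k\rceil$. For $0\le j\le j_0$, choose at most $n_j$ centers and assign to each index $a$ a center $\pi_j(a)$ within distance $e_j$ of $z_a$. The map $\pi_0$ is constant.

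We define blocks $g_j(a)$ of norm at most one and dimension at most $2^{j+1}$, omitting those with $e_j=0$.

- For $j<j_0$, let $g_j(a)$ encode $\pi_{j+1}(a)$, with distinct codes at distance at least $1/2$. Such codes exist because, by volume, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ has at least $2^m$ points.
- For $j=j_0$, let $g_j(a)=(z_a-\pi_j(a))/e_j$.

For any $a,b$ with $z_a\neq z_b$, some block satisfies
$$\|z_a-z_b\|\le4e_j\|g_j(a)-g_j(b)\|.$$
If the centers of $a$ and $b$ first differ at level $j+1$, then $\|z_a-z_b\|\le2e_j$ and block $j$ works. If they never differ, block $j_0$ works.

Choose $p_j$ proportional to $(2^je_j)^{1/3}$ with $\sum_jp_j^2=1$. Put $h_a=\frac\delta2(p_jg_j(a))_j$, and let $\Sigma$ equal $8e_j/(\delta p_j)$ on block $j$. The tuple $h$ has diameter at most $\delta$, so Lemma 11 applies and gives
$$R_\infty(Z)\le\frac{16}\delta\Big(\sum_{j=0}^{j_0}(2^je_j)^{2/3}\Big)^{3/2}.\tag{9}$$
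By Hölder's inequality, this is at most $16\delta^{-1}\sqrt{j_0+1}\sum_j2^je_j$. Now use (6). ∎

## C Proofs of Theorem 3: Multi-Output Networks

*Proof of (i).* We have $\limsup_HP_H\le\inf_Z\{\mathcal L(Z)+\gamma R_\infty(Z)\}$. Lemma 11, with $h=x$ or $h=z/\operatorname{Lip}(Z)$, gives $R_\infty\le\min\{d,k\}\operatorname{Lip}$. Together with $D_H\ge Q$, this proves the bounds $d$ and $k$.

For the third bound, let $w(Z)=\mathbb E\max_a\langle g,z_a\rangle$, where $g$ is a standard Gaussian vector. The inequalities of Sudakov and Dudley [16, Chapter 2] state that
$$c\sup_j2^{j/2}e_j\le w(Z)\le C\sum_j2^{j/2}e_j.$$
Dudley's inequality and (8) give $w\le C\Delta R_H$. Since $w$ is subadditive in $Z$, also $w\le C\Delta\overline R_H$. Hence, for every $H$,
$$D_H\ge\inf_Z\{\mathcal L(Z)+c\gamma\,w(Z)/\Delta\}.$$

We have $e_j=0$ once $n_j\ge n$, so every nonzero term in (9) has $2^j\le2\bar k$. Sudakov's inequality and a geometric sum now give $R_\infty\le C\sqrt{\bar k}\,w/\delta$. Comparing the two infima, and using $\mathcal L\ge0$, proves (i). ∎

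*Proof of (ii).* Choose labels in $\{0,1\}^{\bar k}\times\{0\}^{k-\bar k}$ so that all $2^{\bar k}$ patterns occur. By Lemma 11, each nonzero row of the label matrix has limiting cost at most $1/\delta$. Using one branch per row,
$$0<Q\le\limsup_HD_H\le\gamma\bar k/\delta.$$

By Hoeffding's inequality, a Hamming ball of radius $\bar k/4$ contains at most a fraction $e^{-\bar k/8}$ of the cube. So there are at least $e^{\bar k/8}$ labels at mutual Euclidean distances greater than $\sqrt{\bar k}/2$.

Suppose $\max_a\|z_a-y_a\|\le1/4$. Then $\|z_a-z_b\|\ge\frac12\|y_a-y_b\|$ for all $a,b$. It follows that $\log N(Z,\varepsilon)\ge\bar k/8$ for $\varepsilon\le\sqrt{\bar k}/8$. Theorem 2 gives $R_H(Z)\ge c\,\bar k^{3/2}/\Delta$.

Every other $Z$ has $\mathcal L(Z)\ge1/(16n)$. For sufficiently small $\gamma$, we conclude that $P_H\ge c\gamma\,\bar k^{3/2}/\Delta$ for all $H$. ∎

*Proof of (iii).* Use the instance of Section 5.2, for which $XX^T=\frac{51}2I$.

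*The dual.* For $j\le3$, let $Y^{(j)}$ have column $j$ equal to the unit vector $\sqrt3\,x_j$, column $5$ equal to $(1,0)$, and all other columns zero. The label matrix is $\frac13\sum_jY^{(j)}$. Apply Lemma 11 with $\Sigma=1$ and the scalar tuple that has $h_j=1$, $h_5=-1$ and all other entries zero. This gives $R_\infty(Y^{(j)})\le1$, so $\limsup_HD_H\le\gamma$.

*The primal.* Let $0<\xi\le1/100$, and suppose a network fits every label within $\xi$. Put $s=\prod_l\|W_l\|$. The pair $x_4,x_5$ shows that $s\ge1-2\xi$. If $s\ge1.1$, then $\Omega(f)\ge1.1$.

Suppose instead that $s<1.1$. Normalize all layers to operator norm one, which divides the output by $s$. The final image of the triangle then has sides at least $(1/\sqrt3-2\xi)/1.1>0.505$. Distances never increase, so after every layer its sides lie in $[0.505,1]$.

Up to congruence, such triangles form a compact family of nondegenerate triangles. Their side vectors therefore satisfy the hypothesis of (5) with an absolute constant $\lambda>0$. The sum of the squared sides starts at $3$, so the normalized layers satisfy
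$$\lambda\sum_l\big(1-\sigma_2(W_l)^2\big)\le3.$$
At least $H/2$ layers thus have $\sigma_2(W_l)^2\ge1-6/(\lambda H)$. If $H\ge12/\lambda$, each of these has $\|W_l\|_{\mathcal S_H}^H\ge1+e^{-6/\lambda}$. Undoing the normalization,
$$\Omega(f)\ge(1-2\xi)\big(1+e^{-6/\lambda}\big)^{1/2}.$$

Fix $\xi$ so small that the right side is at least $1+c$ for some $c\in(0,0.1]$, and put $\gamma=\xi^2/14$. A network that misses some label by more than $\xi$ has loss at least $2\gamma$. Hence $P_H\ge(1+c)\gamma$ for all $H\ge12/\lambda$, and $\liminf_H(P_H-D_H)\ge c\gamma$. ∎

## D Dual Problem of the Schatten-Regularized Network

The Lagrangian for the constraint $Z=f(X)$ is
$$\mathcal L(Z)+\gamma\Omega(f)+\langle\Lambda,Z-f(X)\rangle.$$
Minimizing over $Z$ gives $-\mathcal L^*(-\Lambda)$, where $\mathcal L^*$ is the convex conjugate. By homogeneity of $R_H$, minimizing over $f$ gives $0$ if $\langle\Lambda,\cdot\rangle\le\gamma R_H$, and $-\infty$ otherwise. This is the first expression in (2).

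A linear functional lies below $\gamma R_H$ if and only if it lies below the seminorm $\gamma\overline R_H$. Fenchel's theorem [17, Theorem 31.1] states that
$$\inf(F+G)=\sup_\Lambda\{-F^*(-\Lambda)-G^*(\Lambda)\}$$
for finite convex functions $F,G$ on a Euclidean space. Taking $F=\mathcal L$ and $G=\gamma\overline R_H$ gives the second expression in (2).

Finally, let $k=1$ and consider minimizing $\mathcal L(f(X))$ subject to $\Omega(f)\le t$, where $t>0$. Put
$$v(t)=\inf\{\mathcal L(z):\operatorname{Lip}(z)\le t\},\qquad\varepsilon=C_X/\sqrt H.$$
The function $v$ is convex. Since $\Omega(f)\ge\operatorname{Lip}(f(X))$, the one-dimensional Lagrangian dual of the network problem is at least that of the convex problem, which equals $v(t)$ by Slater's condition. Since $R_H\le(1+\varepsilon)\operatorname{Lip}$ and $v$ is continuous on $(0,\infty)$, the primal value is at most
$$v\big(t/(1+\varepsilon)\big)\le v(t)+\varepsilon v(0).$$
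The constrained duality gap is therefore at most $C_X\,v(0)/\sqrt H$, where $v(0)$ is the infimum of the loss over constant predictors.
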